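# The Size of the Oracle in Misspecification-Efficient GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misspecification-efficient (ME) estimator of Kang (2026) improves on GMM by using the population moments and Jacobian at the pseudo-true value. With $m$ moments and $p$ parameters, these amount to $q=m(p+1)-p$ free numbers. We determine how far this requirement can be reduced. We consider smooth moments, a fixed weighting matrix and a scalar target, and ask for first-order equivalence to ME uniformly over a nonparametric neighborhood. Under a non-collinearity condition, an oracle whose values are root-$n$ estimable must supply at least $q$ numbers, whichever functionals it reports. If any slower rate of estimation is allowed, two numbers suffice for every $m$ and $p$. Two smooth functionals come arbitrarily close to ME, whereas under the same condition no single consistently estimable functional does. We also study the normal IV model with known covariance, one regressor, $m\ge3$ instruments and the ME weighting matrix. There, attaining the ME risk takes exactly $m$ Lipschitz functions, or three continuous functions, of the moments and Jacobian. A smooth restriction on these quantities that makes the bound attainable needs at least $m$ equations, one more than correct specification.

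## 1 Introduction

When an overidentified moment model is misspecified, the generalized method of moments (GMM) estimator converges to a pseudo-true value, and sampling error in the Jacobian enters its asymptotic variance (Hall and Inoue (2003)). Kang (2026) shows that the variance can be reduced if the population moments and Jacobian at the pseudo-true value are known. His misspecification-efficient (ME) estimator is optimal given that knowledge, and he recommends reporting its variance as an oracle benchmark.

The meaning of the benchmark depends on how much knowledge it presupposes. With $m$ moments and $p$ parameters, the oracle supplies $q=m(p+1)-p$ free numbers, which is 359 with one regressor and 180 instruments. Yet each coefficient of the ME estimator differs from GMM by a single control variate. Would one well-chosen number do as well? Could a few assumptions on the form of misspecification make the bound attainable? This paper answers these questions. The first two results concern smooth moments, a fixed weighting matrix and one coefficient, and hold uniformly over a neighborhood of a given distribution.

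First, we construct an oracle that reports two numbers and yields an estimator first-order equivalent to ME. For any prescribed $a_n\to\infty$, the two numbers can be chosen to be estimable at rate $a_n/\sqrt n$. With two infinitely differentiable functionals, the influence function can be made arbitrarily close to that of ME.

Second, we show that this construction cannot be improved when a non-collinearity condition holds. An oracle that is estimable at rate $1/\sqrt n$ must report at least $q$ numbers, even if it may report functionals other than the moments and Jacobian. An oracle that reports one consistently estimable number cannot even come close to ME. The minimal size therefore falls from $q$ to 2 as soon as the root-$n$ requirement is relaxed.

Third, we give the corresponding result for minimax risk. The setting is the normal instrumental variables (IV) model with known covariance, one regressor, $m\ge3$ instruments and Kang's efficient weighting matrix. The minimal number of known functions of the moments and Jacobian is $m$ if they are Lipschitz and 3 if they are only continuous. A smooth restriction on the moments and Jacobian under which the ME bound is attainable has at least $m$ equations. Correct specification has only $m-1$.

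Efficient use of a given set of external quantities is well understood (Bickel et al. (1993, Section 3.2), Imbens and Lancaster (1994), Hu et al. (2022)). We instead minimize over the quantities supplied. Kang (2026, Supplemental Appendix B) observes that the Jacobian alone suffices in linear models under his efficient weighting matrix, and we know of no earlier lower bound. Counting real numbers subject to a regularity condition follows the literature on message spaces (Mount and Reiter (1974), Abelson (1980)). A gap between continuous and Lipschitz summaries is also known for sufficient statistics (Denny (1964), Hipp (1974)).

Our construction uses the convex integration method of Nash (1954) and Gromov (1986). Alberti (1991) and Chern et al. (2017) give related approximations of vector fields by potentials. The lower bound $q$ is a nonsmooth Frobenius-type obstruction of the kind studied by Alberti, Massaccesi, and Stepanov (2019). The argument against one number adapts the Ville cycles of consumer theory (Hurwicz and Richter (1979)).

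Section 2 describes the setup. Section 3 gives the construction, Section 4 the lower bounds, and Section 5 the results for the IV model. Section 6 concludes. All proofs are in the Appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or spectral norm, $e_i$ for the $i$th unit vector, and $\partial$ for a Jacobian matrix. A prime denotes a transpose. Constants $C$ may change from line to line. In Sections 2–4 and their proofs, $o_p(\cdot)$ and $O_p(\cdot)$ are uniform over the class $\mathcal P$ defined below.

## 2 The Setup

The observations $X_1,\dots,X_n$ are i.i.d. with distribution $F$. The moment function $g(X,\theta)$ has $m$ components, $\theta\in\Theta\subset\mathbb R^p$, and $m>p$. For a fixed positive definite $W$, the pseudo-true value is
$$
\theta(F)=\arg\min_{\theta\in\Theta}\;E_F[g(X,\theta)]'\,W\,E_F[g(X,\theta)].
$$
The target $\vartheta(F)$ is its first component. The corresponding GMM estimators are $\hat\theta$ and $\hat\vartheta$.

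Following Kang (2026), let $G=\partial g/\partial\theta'$ and $\psi=(g',\operatorname{vec}(G')')'$, and let $\psi_n(\theta)$ be the sample mean of $\psi(X_i,\theta)$. Evaluating at $\theta(F)$, define
$$
\gamma(F)=E_F[\psi],\qquad \Gamma=E_F[\partial\psi/\partial\theta'],\qquad \Sigma=\operatorname{Var}_F(\psi),\qquad V_{ME}=(\Gamma'\Sigma^{-1}\Gamma)^{-1}.
$$
The vector $\gamma$ stacks the population moment $\gamma_1$ and the Jacobian $\gamma_2$. It satisfies the $p$ first-order conditions $\gamma_2'W\gamma_1=0$, which leave
$$
q=m(p+1)-p
$$
free coordinates. Let $A=[\gamma_2'W,\ \gamma_1'W\otimes I_p]$ be the derivative of $\gamma\mapsto\gamma_2'W\gamma_1$.

**Assumption 1.**

1. $\Theta$ is compact and convex, and $g(X,\cdot)$ is three times continuously differentiable near $\Theta$. On $\Theta$, $g$ and these derivatives are bounded by some $\bar g(X)$ with $E_{F_0}[\bar g^4]<\infty$.
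2. $\theta(F_0)$ is unique and interior, and $A\Gamma$ and $\Sigma$ are nonsingular at $F_0$.
3. $\mathcal P=\{F\ll F_0:|\mathrm dF/\mathrm dF_0-1|\le\rho\}$ for some $0<\rho\le\rho_0$, where $\rho_0$ is given by Lemma 1.

The moment conditions need not hold at $F_0$. Put $\ell(F)=\Sigma^{-1}\Gamma V_{ME}e_1$. To first order, the ME estimator of $\vartheta(F)$ is
$$
M_n(F)=\vartheta(F)-\ell(F)'\{\psi_n(\theta(F))-\gamma(F)\}.
$$
With $\hat\gamma=\psi_n(\hat\theta)$, Lemma 1 gives its control variate form,
$$
M_n(F)=\hat\vartheta-\ell(F)'\{\hat\gamma-\gamma(F)\}+o_p(n^{-1/2}).\tag{1}
$$

An *oracle of size $k$* is a map $h:\mathcal P\to\mathbb R^k$. It *implements ME* if some estimator $T_n=T_n(X_1,\dots,X_n,h(F))$ satisfies
$$
T_n=M_n(F)+o_p(n^{-1/2}).
$$
It is *estimable at rate $r_n$* if some statistic $\hat h_n$ satisfies $\hat h_n-h(F)=O_p(r_n)$. It is *consistently estimable* if the error can be made $o_p(1)$.

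Estimability is what allows the oracle's numbers to come from a large auxiliary sample. It rules out devices such as interleaving the digits of $\gamma$. We require equivalence to ME because a variance requirement alone could be met by revealing $\vartheta(F)$. Section 5 instead restricts the oracle to functions of $\gamma$ and uses a risk criterion.

## 3 ME Estimation with Two Known Numbers

Let $x(F)=(\gamma(F),\ell(F))$ and let $\hat x$ be its sample analog at $\hat\theta$. If a function $f(x)$ had derivative $(\ell',0')$, then by (1) it would suffice to know $f(x(F))$. No such function exists on an open set, because its cross derivatives would not be symmetric.

We therefore use a family $f(x,t)$ and an index $j(x)$ that selects one member. The oracle and the estimator are
$$
h_1=j(x(F)),\qquad h_2=f(x(F),h_1),\qquad T_n=\hat\vartheta-\{f(\hat x,h_1)-h_2\}.\tag{2}
$$
Thus the first number says which control variate to use, and the second gives its population value.

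**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Let $a_n\ge1$ and $a_n\to\infty$. There are continuous real-valued functions $j$ and $f$ such that the oracle in (2) is estimable at rate $a_n/\sqrt n$ and $T_n=M_n(F)+o_p(n^{-1/2})$.*

*(b) Let $\epsilon>0$. There are $C^\infty$ functions $j$ and $f$ such that the oracle in (2) is estimable at rate $1/\sqrt n$ and*
$$
T_n=M_n(F)+\frac1n\sum_{i=1}^n\chi_F(X_i)+o_p(n^{-1/2}),\qquad E_F[\chi_F]=0,\quad \sup_{F\in\mathcal P}E_F[\chi_F^2]\le\epsilon .
$$

*(c) Both statements hold for the whole vector $\theta(F)$ with an oracle of size $p+1$.*

The proof solves $\partial_xf(x,j(x))=(\ell',0')$ on a bounded set by superposing oscillations of increasing frequency. An approximate solution is easy if $j$ may jump, since $j$ can then label the cells of a fine partition. The difficulty is to keep $j$ continuous, and hence estimable, when it has one dimension and $\ell$ has many.

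**Remark 1.** In part (b), $f$ is Lipschitz, so the two numbers need only be supplied to precision $o_p(n^{-1/2})$, as for Kang's oracle. They must still come from outside the sample: replacing $x(F)$ by $\hat x$ in (2) returns GMM.

**Example: Linear IV.** Let $X=(Y,D,Z)$ and $g=Z(Y-D'\theta)$. Replacing $Y$ by $Y+D'b$ moves the pseudo-true value by $b$ and leaves $x(F)$ unchanged. Like $\gamma$ itself, the two numbers in (2) therefore do not reveal the target.

## 4 Lower Bounds on the Size of the Oracle

A lower bound requires that $\ell$ be able to vary separately from $\gamma$. If $\ell$ were constant on $\mathcal P$, the single number $\ell'\gamma$ would implement ME. In the next assumption everything is evaluated at $F_0$ and $\theta(F_0)$, and $\tilde\psi=\psi-\gamma$.

**Assumption 2.** There is no $c\ne0$ such that $(\ell'\tilde\psi)(c'\tilde\psi)$ is almost surely an affine function of the entries of $\psi$ and $\partial\psi/\partial\theta'$.

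**Example: Linear IV (continued).** Assumption 2 holds whenever $(Y,D,Z)$ has a Lebesgue density, as in the simulation design of Kang (2026). Up to sign, the entries of $\psi$ are distinct monomials of degree two in $(Y-D'\theta(F_0),D,Z)$. The product in Assumption 2 is then a polynomial of degree four, while the affine functions have degree at most two.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If an oracle of size $k$ is estimable at rate $1/\sqrt n$ and implements ME, then $k\ge q$.*

*(b) There are $\epsilon_0>0$ and $n_0$ such that, for every $n\ge n_0$, every consistently estimable oracle of size one, and every estimator $T_n$ based on it,*
$$
\sup_{F\in\mathcal P}P_F\big(\sqrt n\,|T_n-M_n(F)|>\epsilon_0\big)\ge\epsilon_0 .
$$

Theorem 2 does not require the oracle to be differentiable or to depend on $F$ through finitely many moments. In part (b), the oracle may change with $n$.

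The intuition for part (a) is as follows. By (1), two nearby distributions can share an oracle value only if the change in $\gamma$ between them is orthogonal to $\ell$, to first order. Each direction of $\gamma$ that is left unknown must therefore be offset by a restriction on $\ell$, and the total count cannot fall.

**Corollary 1.** *Under Assumptions 1 and 2, consider the oracles that implement ME and are estimable at rate $a_n/\sqrt n$, where $a_n\ge1$. Their minimal size is $q$ if $a_n$ is bounded. It is $2$ if $a_n\to\infty$ and $a_n=o(\sqrt n)$.*

**Remark 2.** For $2\le k<q$, Theorem 2(a) says that ME cannot be reproduced exactly. By Theorem 1(b), it cannot be strengthened to a positive gap that is uniform over oracles. Kang's observation that the Jacobian suffices in linear models does not conflict with it. That observation requires $W$ to equal his efficient weighting matrix, which varies with $F$.

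## 5 Minimax Bounds under the Linear IV Model

We now hold the covariance fixed and ask directly for the ME risk. Consider the normal reduced-form model with one regressor,
$$
\begin{pmatrix}\hat\delta\\ \hat\pi\end{pmatrix}\sim N\left(\begin{pmatrix}\delta\\ \pi\end{pmatrix},\frac{\Omega}{n}\right).
$$
Here $\hat\delta$ and $\hat\pi$ are the sample means of $Z_iY_i$ and $Z_iD_i$, and $\Omega$ is known and positive definite. Let $B=\Omega_{12}\Omega_{22}^{-1}$. Kang's efficient weighting matrix is $W^*=(\Omega_{11}-B\Omega_{21})^{-1}$, which gives two-stage least squares under homoskedasticity.

We take $W=W^*$ and transform the instruments so that $W^*=I_m$. Then
$$
\theta=\pi'\delta/|\pi|^2,\qquad g=\delta-\theta\pi,\qquad V_{ME}=1/|\pi|^2 .
$$
Up to the sign of the Jacobian, $\gamma=(g,\pi)$. It ranges over the $(2m-1)$-dimensional manifold $\mathcal C=\{(g,\pi):\pi\ne0,\ \pi'g=0\}$.

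Fix a compact interval $\mathcal I$ of positive length. For $S\subset\mathcal C$ and $h:S\to\mathbb R^k$, we say that *the ME bound is attained on $S$ given $h$* if some $T_n=T_n(\hat\delta,\hat\pi,h(\gamma))$ satisfies
$$
\limsup_{n\to\infty}\ \sup_{\gamma\in S,\ \theta\in\mathcal I}\ n|\pi|^2\,E_{\gamma,\theta}(T_n-\theta)^2\le1 .\tag{3}
$$

**Theorem 3.** *Let $m\ge3$, and let $S$ be a compact set with nonempty interior in $\mathcal C$. The smallest $k$ for which the ME bound is attained on $S$ given some $h:S\to\mathbb R^k$ is*

*(a) $m$, if $h$ must be Lipschitz;*

*(b) $3$, if $h$ must be continuous, and also if $h$ must be Hölder continuous of every order below one.*

In particular, it is not enough to know the degree of misspecification $|g|$ and the identification strength $|\pi|$, or any other two continuous summaries of $\gamma$. The next result replaces the oracle by a model for $\gamma$.

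**Corollary 2.** *Let $S_0$ be a $C^1$ submanifold of $\mathcal C$. Suppose that the ME bound is attained with no oracle on a compact set with nonempty interior in $S_0$. Then $S_0$ has codimension at least $m$ in $\mathcal C$.*

Correct specification, $g=0$, has codimension $m-1$. A researcher who drops the overidentifying restrictions must therefore impose a larger number of other smooth restrictions on $\gamma$ to reach the ME bound.

**Example: Linear IV (continued).** Codimension $m$ is achieved by fixing $\pi$. Under homoskedasticity $B$ is a multiple of $I_m$, and there are other minimal models. Split the normalized instruments into groups of sizes $m_1$ and $m_2$, with $\pi_{(1)}\ne0$, and assume that:

- the first group is valid, so that $g_{(1)}$ is proportional to $\pi_{(1)}$;
- the first stage $\pi_{(2)}$ of the second group is known;
- $|\pi|$ is known.

These are $(m_1-1)+m_2+1=m$ restrictions. Every admissible direction of change in $\pi$ is orthogonal to both $\pi$ and $g$. Lemma 6 then shows that the ME bound is attained on compact subsets of this model.

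## 6 Conclusion

This paper measures the outside information that the ME estimator requires. Under Assumptions 1 and 2, Kang's oracle is as small as any root-$n$ estimable oracle can be. At any slower rate that still gives consistency, the minimal size is two.

Several questions remain open. Our construction establishes existence, and it gives no rate for the remainder in Theorem 1(a), so we make no claim about finite samples. It would be useful to know how the error in Theorem 1(b) trades off against the size of the derivatives of $j$ and $f$. We have also not treated estimated weighting matrices, which add further terms to the influence function.

## Appendix: Proofs

### A.1 Uniform expansions

**Lemma 1.** *Under Assumptions 1.1 and 1.2, there is $\rho_0\in(0,1/2]$ such that the following hold when $\rho\le\rho_0$.*

*(i) $\theta(F)$ is unique and $x(F)$ is bounded on $\mathcal P$.*

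*(ii) $\hat x-x(F)=n^{-1}\sum_i\phi_F(X_i)+o_p(n^{-1/2})$, where $E_F\phi_F=0$ and $\sup_FE_F|\phi_F|^2<\infty$.*

*(iii) Equation (1) holds.*

*(iv) $\gamma(F)=\kappa(u(F))$, where $u$ consists of $q$ coordinates of $\gamma$, $\kappa$ is smooth, and $\partial\kappa$ has range $\ker A$.*

**Proof.** Let $\zeta(X,\theta)$ stack $\psi$, $\partial\psi/\partial\theta'$ and $\psi\psi'$. Both $\zeta$ and $\partial\zeta/\partial\theta'$ are continuous in $\theta$ and bounded by $C(1+\bar g^2)$. Since $\mathrm dF/\mathrm dF_0\le2$, their sample means obey a law of large numbers uniformly in $(\theta,F)$.

Also $\sup_\theta|E_F\zeta-E_{F_0}\zeta|\le C\rho$. For small $\rho$, the population criterion is thus close in $C^2$ to the criterion at $F_0$, whose Hessian at its minimizer is $2A\Gamma$. It follows that $\theta(F)$ is unique, uniformly well separated and close to $\theta(F_0)$. The matrices $(A\Gamma)^{-1}$, $\Sigma^{-1}$ and $V_{ME}$ are then bounded, which gives (i).

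The usual consistency argument and mean value expansion now apply uniformly and yield
$$
\hat\theta-\theta(F)=-(A\Gamma)^{-1}A\{\psi_n(\theta(F))-\gamma(F)\}+o_p(n^{-1/2}).
$$
The vector $\hat x$ is a smooth function of the sample mean of $\zeta(X_i,\hat\theta)$, so the delta method gives (ii). In particular,
$$
\hat\gamma-\gamma(F)=\psi_n(\theta(F))-\gamma(F)+\Gamma(\hat\theta-\theta(F))+o_p(n^{-1/2}).
$$
Multiplying by $\ell'$ and using $\ell'\Gamma=e_1'$ gives (iii). Since $A$ has rank $p$, (iv) follows from the implicit function theorem applied to $\gamma_2'W\gamma_1=0$, after reducing $\rho_0$. ∎

### A.2 The construction

For $a_n\ge1$ with $a_n\to\infty$, define the seminorm
$$
[H]=\sup_n\ \sup_{|x-y|\le n^{-1/2}}\ \frac{\sqrt n}{a_n}\,|H(x)-H(y)| .
$$
Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives.

**Lemma 2.** *Let $\omega:\mathbb R^d\to\mathbb R^{\nu\times d}$ be smooth with compact support. There are continuous $j:\mathbb R^d\to\mathbb R$ and $f:\mathbb R^d\times\mathbb R\to\mathbb R^\nu$, with $\partial_xf$ bounded and uniformly continuous, such that*
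$$
\partial_xf(x,j(x))=\omega(x)\quad\text{for all }x,\tag{A.1}
$$
*and $H(x)=(j(x),f(x,j(x)))$ satisfies $[H]\le1$. For every $\epsilon>0$, there are also $j,f\in C_b^\infty$ for which (A.1) holds with error at most $\epsilon$. Here $\partial_x$ is the derivative in the first argument only.*

**Proof.** *Step 1: one correction.* Choose $\varsigma\in C_b^\infty(\mathbb R)$ with $|\varsigma|\le2$ and $\varsigma(w)=w$ on $[-1,1]$, and put
$$
\Phi(y,w)=\{\sin y-2\varsigma(w)\}\cos y .
$$
Then $\Phi_y=\cos2y+2\varsigma(w)\sin y$. Hence $|\Phi_y|\le5$ and $\Phi_y(y,\sin y)=1$.

Take $j,f\in C_b^\infty$, an $\mathbb R^\nu$-valued $\lambda\in C_b^\infty$, a coordinate $i$, and a tolerance $\tau>0$. For $R,N\ge1$ define
$$
j^+(x)=j(x)+\frac RN\sin(Nx_i),\qquad
f^+(x,t)=f(x,t)+\frac{\lambda(x)}{N}\,\Phi\Big(Nx_i,\ \frac NR\{t-j(x)\}\Big).
$$
Both functions are in $C_b^\infty$, and
$$
\partial_x(f^+-f)=\Phi_y\,\lambda e_i'-R^{-1}\Phi_w\,\lambda\,\partial j+N^{-1}\Phi\,\partial\lambda .
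$$
At $t=j^+(x)$ the second argument of $\Phi$ is $\sin(Nx_i)$, so $\Phi_y=1$ there. Moreover, $|\partial_xf(x,j^+(x))-\partial_xf(x,j(x))|\le CR/N$. Choosing first $R$ and then $N$ large, we obtain everywhere
$$
\big|\partial_xf^+(x,j^+(x))-\partial_xf(x,j(x))-\lambda(x)e_i'\big|\le\tau,\tag{A.2}
$$
$$
|\partial_x(f^+-f)|\le5\sup|\lambda|+\tau,\qquad |f^+-f|\le\tau,\qquad |j^+-j|\le\tau .\tag{A.3}
$$

Let $H$ and $H^+$ be the maps built from the two pairs. For fixed $R$, the difference $H^+-H$ is bounded by $C/N$ and has Lipschitz constant at most $C$, with $C$ independent of $N$. Hence
$$
[H^+-H]\le\sup_n\frac{\min(C,\,2C\sqrt n/N)}{a_n}.
$$
This tends to zero as $N\to\infty$, because $a_n\to\infty$. We may therefore also require $[H^+-H]\le\tau$.

*Step 2: iteration.* Start from $j_0=0$ and $f_0=0$, and write $\omega_s(x)=\omega(x)-\partial_xf_s(x,j_s(x))$ for the residual. At stage $s\ge1$, apply Step 1 successively for $i=1,\dots,d$, taking for $\lambda$ the $i$th column of $\omega_{s-1}$ and setting $\tau=2^{-s}/d$.

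By (A.2), $\sup|\omega_s|\le2^{-s}$, which proves the approximate statement. By (A.3),
$$
\sup|\partial_x(f_s-f_{s-1})|\le5d\sup|\omega_{s-1}|+2^{-s},
$$
and the right side is summable. Thus $j_s$, $f_s$ and $\partial_xf_s$ converge uniformly, and their limits are bounded and uniformly continuous. The limits satisfy (A.1), and $[H]\le\sum_s2^{-s}=1$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\nu=1$ and with $\omega(\gamma,\ell)=(\ell',0')$ on the bounded set $x(\mathcal P)$. Write $x=x(F)$. Since $\partial_xf$ is uniformly continuous and $\hat x-x=O_p(n^{-1/2})$,
$$
f(\hat x,h_1)-h_2=\partial_xf(x,j(x))(\hat x-x)+o_p(n^{-1/2}).
$$
Under (A.1) the leading term is $\ell(F)'\{\hat\gamma-\gamma(F)\}$, so (1) gives $T_n=M_n(F)+o_p(n^{-1/2})$. Cutting the segment from $x$ to $\hat x$ into pieces of length at most $n^{-1/2}$ gives
$$
|H(\hat x)-H(x)|\le(1+\sqrt n\,|\hat x-x|)\,a_n/\sqrt n .
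$$
This proves (a).

For (b), use the smooth pair $(j_s,f_s)$. Its oracle is a Lipschitz function of $x$. The expansion holds with $\chi_F=\omega_s(x)\phi_F$, whose variance is at most $C4^{-s}$.

For (c), replace $\ell'$ by $\Lambda=V_{ME}\Gamma'\Sigma^{-1}$ and take $\nu=p$. The vector form of (1) holds because $\Lambda\Gamma=I_p$. ∎

### A.3 The lower bounds

For $z=(u,v)\in\mathbb R^q\times\mathbb R^q$, we now let $\omega$ denote the one-form $v'\mathrm du$. Thus $\omega_z(\tilde z-z)=v'(\tilde u-u)$.

**Lemma 3.** *Under Assumptions 1 and 2, there are an open ball $U\subset\mathbb R^{2q}$, distributions $F_z\in\mathcal P$ for $z\in U$, and a constant $c_0>0$ with the following properties.*

*(i) $z\mapsto x(F_z)$ is Lipschitz.*

*(ii) $\ell(F_z)'\{\gamma(F_{\tilde z})-\gamma(F_z)\}=\omega_z(\tilde z-z)+O(|\tilde z-z|^2)$ uniformly on $U$.*

*(iii) If $|\tilde z-z|\le n^{-1/2}$, then any two events with probabilities above $1-c_0$ under $F_z^n$ and $F_{\tilde z}^n$, respectively, intersect.*

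**Proof.** Let $u(F)$ be as in Lemma 1 and put $v(F)=\partial\kappa(u(F))'\ell(F)$. Consider paths $(1+ts)\,\mathrm dF_0$ with $s$ bounded and of mean zero. Dots denote derivatives at $t=0$. We claim that $(\dot u,\dot v)$ takes every value in $\mathbb R^{2q}$.

Put $\mu=E_{F_0}[\tilde\psi s]$, which can take any value because $\Sigma$ is nonsingular. We have $\dot\gamma=\mu+\Gamma\dot\theta$ and $A\dot\gamma=0$. For $\mu\in\ker A$, these equations give $\dot\theta=0$ and $\dot\gamma=\mu$. Hence $\dot u$ is arbitrary.

Next restrict $s$ to be orthogonal to the entries of $\psi$ and $\partial\psi/\partial\theta'$. Then $\dot\theta$, $\dot\gamma$ and $\dot\Gamma$ vanish, and $\dot\Sigma\ell=E_{F_0}[\tilde\psi(\ell'\tilde\psi)s]$. This vector can take any value. Otherwise, for some $c\ne0$, the function $(c'\tilde\psi)(\ell'\tilde\psi)$ would be orthogonal to all such $s$. It would then lie in the span of the constant and those entries, contrary to Assumption 2.

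Given $w\in\ker\Gamma'$, choose $s$ with $\dot\Sigma\ell=-\Sigma w$. Differentiating $\Sigma\ell=\Gamma V_{ME}e_1$ and $\Gamma'\ell=e_1$ shows that $\Sigma(\dot\ell-w)$ is in the range of $\Gamma$ and that $\Gamma'(\dot\ell-w)=0$. Thus $(\dot\ell-w)'\Sigma(\dot\ell-w)=0$, so $\dot\ell=w$ and $\dot v=(\partial\kappa)'w$.

If $(\partial\kappa)'w=0$, then $w=A'b$ for some $b$, and $\Gamma'A'b=0$ forces $w=0$. Since $\ker\Gamma'$ has dimension $q$, $\dot v$ is arbitrary while $\dot u=0$. This proves the claim.

Choose $2q$ functions $s_i$ whose derivatives $(\dot u,\dot v)$ form a basis, and consider the distributions $(1+\sum_it_is_i)\,\mathrm dF_0$. The map $t\mapsto(\gamma,\ell)$ is $C^1$ by Assumption 1 and the implicit function theorem. By the inverse function theorem, we can index these distributions by $z=(u,v)$ on a small ball, with $t$ Lipschitz in $z$. This gives (i), and a Taylor expansion of $\kappa$ gives (ii).

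Finally, $\chi^2(F_{\tilde z},F_z)\le C|\tilde z-z|^2$. When $|\tilde z-z|\le n^{-1/2}$, the Cauchy–Schwarz inequality therefore gives $F_{\tilde z}^n(E)\le e^{C/2}F_z^n(E)^{1/2}$ for every event $E$. Property (iii) holds for any $c_0$ with $e^{C/2}c_0^{1/2}\le1-c_0$. ∎

For an oracle $h$, we now write $H(z)=h(F_z)$.

**Lemma 4.** *For each $\epsilon>0$ there is $n_1$, not depending on $h$ or $T_n$, with the following property. If $n\ge n_1$ and*
$$
\sup_{F\in\mathcal P}P_F(\sqrt n\,|T_n-M_n(F)|>\epsilon)\le c_0/2,\tag{A.4}
$$
*then $H(z)=H(\tilde z)$ and $|\tilde z-z|\le n^{-1/2}$ imply $|\omega_z(\tilde z-z)|\le3\epsilon n^{-1/2}$.*

**Proof.** Let $\bar M_z=\hat\vartheta-\ell(F_z)'\{\hat\gamma-\gamma(F_z)\}$. By (1) and (A.4), for large $n$ the event
$$
\{\sqrt n\,|T_n-\bar M_z|\le5\epsilon/4,\ \ |\hat\gamma-\gamma(F_z)|\le n^{-1/4}\}
$$
has probability above $1-c_0$ under $F_z$. The same holds for $\tilde z$. Since $H(z)=H(\tilde z)$, the two events involve the same statistic $T_n$.

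By Lemma 3(iii), some sample lies in both events. At that sample $|\bar M_{\tilde z}-\bar M_z|\le(5/2)\epsilon n^{-1/2}$, while
$$
\begin{aligned}
\bar M_{\tilde z}-\bar M_z&=\ell(F_z)'\{\gamma(F_{\tilde z})-\gamma(F_z)\}-\{\ell(F_{\tilde z})-\ell(F_z)\}'\{\hat\gamma-\gamma(F_{\tilde z})\}\\
&=\omega_z(\tilde z-z)+O(n^{-3/4}).
\end{aligned}
$$
The conclusion follows. ∎

The next lemma uses the following theorem of Browder (1960). If $\mathcal B$ is a closed Euclidean ball and $\Psi:[0,1]\times\mathcal B\to\mathcal B$ is continuous, then $\{(t,b):\Psi(t,b)=b\}$ has a connected subset that projects onto $[0,1]$.

**Lemma 5.** *Let $q\ge1$ be any integer, let $U\subset\mathbb R^{2q}$ be an open ball, and let $H:U\to\mathbb R^k$ be Lipschitz. Suppose that, as $|\tilde z-z|\to0$,*
$$
\omega_z(\tilde z-z)=o(|\tilde z-z|)\quad\text{uniformly over pairs with }H(z)=H(\tilde z).\tag{A.5}
$$
*Then $k\ge q$.*

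**Proof.** By Rademacher's theorem, $H$ is differentiable almost everywhere. Let $r\le k$ be the largest rank that $\partial H$ takes on a set of positive measure. If $r=0$, then $H$ is constant and (A.5) fails, so $r\ge1$.

Let $H^0=(H_1,\dots,H_r)$, and let $E$ be the set where $H$ is differentiable and $\partial H^0$ has rank $r$. After reordering the components, $E$ has positive measure.

*Step 1: $\omega_z(w)=0$ whenever $z\in E$ and $w\in\ker\partial H^0(z)$.* Let $Q$ be a right inverse of $\partial H^0(z)$ and fix $\epsilon>0$. For small $\tau>0$ and a shift $\xi$ with $|\xi|\le\tau^2$, put
$$
P(t,b)=z+\xi+t\tau w+Qb,\qquad t\in[0,1],\quad b\in\mathcal B=\{b\in\mathbb R^r:|b|\le\epsilon\tau\}.
$$
By differentiability at $z$, for all small $\tau$,
$$
|H^0(P(t,b))-H^0(z)-b|\le\epsilon\tau/2 .\tag{A.6}
$$

By Fubini's theorem we can choose $\xi$ so that, for almost every $(t,b)$, $H$ is differentiable with rank at most $r$ at $P(t,b)$. For each $i>r$, the Lipschitz map $(H^0,H_i)\circ P$ into $\mathbb R^{r+1}$ then has zero Jacobian determinant almost everywhere. Its image is null by the area formula.

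A second use of Fubini's theorem gives a point $y$ with $|y-H^0(z)|\le\epsilon\tau/2$ such that, for every $i>r$, the function $H_i\circ P$ takes a null set of values on $\{H^0\circ P=y\}$.

By (A.6), the map $\Psi(t,b)=b+y-H^0(P(t,b))$ takes values in $\mathcal B$. Browder's theorem gives a connected subset of $\{H^0\circ P=y\}$ containing points $(0,b_0)$ and $(1,b_1)$. On this subset each $H_i\circ P$ with $i>r$ has a connected null image, so it is constant.

Hence $H(P(0,b_0))=H(P(1,b_1))$, and these two points differ by $\tau w+Q(b_1-b_0)$. Apply (A.5), divide by $\tau$ and let $\tau\to0$. This gives $|\omega_z(w)|\le2\epsilon|Q||v|$. Since $\epsilon$ is arbitrary, Step 1 follows.

*Step 2: the dimension count.* Suppose that $r<q$, and let $\eta=\mathrm dH_1\wedge\dots\wedge\mathrm dH_r$. This form vanishes almost everywhere outside $E$, so Step 1 gives $\omega\wedge\eta=0$ almost everywhere.

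Mollifying $H$ shows that, on compact subsets of $U$, $\eta$ is a bounded almost-everywhere limit of smooth closed forms. For every smooth compactly supported form $\varphi$ of degree $2q-r-2$, Stokes' theorem therefore gives
$$
0=\int\mathrm d(\omega\wedge\varphi)\wedge\eta=\int\mathrm d\omega\wedge\varphi\wedge\eta-\int\omega\wedge\mathrm d\varphi\wedge\eta=\int\mathrm d\omega\wedge\varphi\wedge\eta .
$$
Thus $\mathrm d\omega\wedge\eta=0$ almost everywhere. At almost every point of $E$, the form $\mathrm d\omega=\sum_i\mathrm dv_i\wedge\mathrm du_i$ consequently vanishes on $\ker\partial H^0$, which has dimension $2q-r>q$. This is impossible, because a nondegenerate bilinear form on $\mathbb R^{2q}$ cannot vanish on a subspace of dimension above $q$. ∎

**Proof of Theorem 2.** (a) For close points $z\ne\tilde z$, the integer $n=\lfloor|\tilde z-z|^{-2}\rfloor$ satisfies $|\tilde z-z|\le n^{-1/2}\le2|\tilde z-z|$.

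By estimability, there is $C$ such that $|\hat h_n-h(F)|\le Cn^{-1/2}$ with probability above $1-c_0$, for all $F$ and all large $n$. Lemma 3(iii) gives $|H(z)-H(\tilde z)|\le4C|\tilde z-z|$ for close points. Since $U$ is convex, $H$ is Lipschitz.

Since $h$ implements ME, (A.4) holds for every $\epsilon$ once $n$ is large. Lemma 4, with the same choice of $n$, gives (A.5). Lemma 5 gives $k\ge q$.

(b) The argument in (a) shows that consistent estimability makes $H$ continuous. Choose $z^0\in U$ with $v_1^0\ne0$, and a ball $U_0$ around it whose closure lies in $U$ and on which $|v|\ge\underline v>0$.

Note that $q\ge3$. For small $\alpha>0$, define a periodic curve $z(t)$ in $U_0$ by
$$
u_2=u_2^0+\alpha\sin t,\qquad v_2=v_2^0+\alpha\cos t,\qquad u_1=u_1^0-\frac{v_2^0\alpha\sin t+(\alpha^2/4)\sin2t}{v_1^0},
$$
holding the other coordinates fixed. Direct calculation gives $v(t)'\dot u(t)=\alpha^2/2$. Let $L=\max_t|\dot z(t)|$, and choose $0<\epsilon_0\le c_0/2$ with $3\epsilon_0<\min\{\underline v,\ \alpha^2/(8L)\}$.

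Suppose that (A.4) holds with $\epsilon=\epsilon_0$ for a large $n$. Consider the set
$$
\mathcal O=\{(z,w):z\in U_0,\ |w|\le n^{-1/2},\ \omega_z(w)>3\epsilon_0n^{-1/2}\}.
$$
Its section at each $z$ is convex and contains $n^{-1/2}(v/|v|,0)$, which is continuous in $z$. Hence $\mathcal O$ is connected. By Lemma 4, the continuous function $H(z+w)-H(z)$ never vanishes on $\mathcal O$, so it has one sign there.

Divide one period of the curve into equal time steps of length between $n^{-1/2}/(2L)$ and $n^{-1/2}/L$. For large $n$, consecutive vertices satisfy
$$
|z_{i+1}-z_i|\le n^{-1/2},\qquad \omega_{z_i}(z_{i+1}-z_i)\ge\frac{\alpha^2}{8L}\,n^{-1/2}.
$$
All the increments $H(z_{i+1})-H(z_i)$ thus have the same strict sign. They sum to zero, which is a contradiction. None of the thresholds on $n$ depends on $h$ or $T_n$, so (b) follows. ∎

**Proof of Corollary 1.** The oracle $u(F)$ has size $q$, is root-$n$ estimable and determines $\gamma(F)$. By (1), it implements ME through $T_n=\hat\vartheta-\hat\ell'\{\hat\gamma-\kappa(u(F))\}$. The remaining claims are Theorems 1(a) and 2. ∎

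### A.4 The linear IV model

**Lemma 6.** *Let $S\subset\mathcal C$ be compact and let $h$ be continuous. The ME bound is attained on $S$ given $h$ if and only if, as $|\tilde\gamma-\gamma|\to0$,*
$$
|\pi'(\tilde\pi-\pi)|+|(g+B'\pi)'(\tilde\pi-\pi)|=o(|\tilde\gamma-\gamma|)\tag{A.7}
$$
*uniformly over pairs in $S$ with $h(\gamma)=h(\tilde\gamma)$.*

**Proof.** Define
$$
M_n(\pi)=\frac{\pi'\{\hat\delta-B(\hat\pi-\pi)\}}{|\pi|^2},\qquad \Delta_n=|(\hat\delta,\hat\pi)-(\delta,\pi)| .
$$
At the true $\pi$, $M_n(\pi)$ is normal with mean $\theta$ and variance $1/(n|\pi|^2)$. The score for $\theta$ with $\gamma$ fixed is $n|\pi|^2\{M_n(\pi)-\theta\}$.

The function $M_n$ is affine in the data and smooth in $\pi\ne0$. Hence, uniformly over $\gamma,\tilde\gamma\in S$ and $\theta\in\mathcal I$,
$$
M_n(\tilde\pi)-M_n(\pi)=v'(\tilde\pi-\pi)+O\big(|\tilde\pi-\pi|^2+|\tilde\pi-\pi|\Delta_n\big),\qquad v=\frac{g+B'\pi-\theta\pi}{|\pi|^2}.\tag{A.8}
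$$

*Sufficiency.* Among the points $(\tilde\gamma,\tilde\theta)\in S\times\mathcal I$ with $h(\tilde\gamma)=h(\gamma)$, choose the one whose mean vector is closest to $(\hat\delta,\hat\pi)$, breaking ties lexicographically. Set $T_n=M_n(\tilde\pi)$. Then $|\tilde\gamma-\gamma|\le C\Delta_n$.

By (A.7) and (A.8), $|T_n-M_n(\pi)|\le\Delta_n\,\varpi(\Delta_n)+C\Delta_n^2$ for a fixed bounded function $\varpi$ with $\varpi(0+)=0$. The law of $\sqrt n\Delta_n$ is fixed and has all moments. Hence $nE\{T_n-M_n(\pi)\}^2\to0$ uniformly, which gives (3).

*Necessity.* We use the information inequality method of Hodges and Lehmann (1951). Take any sequence of pairs in $S$ with $h(\gamma)=h(\tilde\gamma)$ and $|\tilde\gamma-\gamma|\le n^{-1/2}$. Fix $\theta_0$ in the interior of $\mathcal I$.

Let $\beta(\theta)=E_{\gamma,\theta}T_n-\theta$, which is $O(n^{-1/2})$ by (3). Differentiating under the integral gives $1+\partial\beta=n|\pi|^2E[(T_n-\theta)(M_n(\pi)-\theta)]$. Therefore
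$$
0\le n|\pi|^2E\{T_n-M_n(\pi)\}^2=n|\pi|^2E(T_n-\theta)^2-1-2\,\partial\beta(\theta).
$$
The average of $\partial\beta$ over $[\theta_0,\theta_0+n^{-1/4}]$ is $O(n^{-1/4})$. By (3), the average of the displayed quantity thus tends to zero. The same is true for $\tilde\gamma$, so there is a sequence $\theta_n$ in these intervals along which both quantities tend to zero.

The two normal laws at $\theta_n$ have means $O(n^{-1/2})$ apart and are mutually contiguous. The statistic $T_n$ is the same under both. Hence $\sqrt n\{M_n(\tilde\pi)-M_n(\pi)\}\to0$ in probability, and (A.8) gives
$$
(g+B'\pi-\theta_0\pi)'(\tilde\pi-\pi)=o(n^{-1/2}).
$$
Using two values of $\theta_0$ shows that both terms in (A.7) are $o(n^{-1/2})$. The sequence of pairs was arbitrary, so this holds uniformly. Taking $n=\lfloor|\tilde\gamma-\gamma|^{-2}\rfloor$ gives (A.7). ∎

**Lemma 7.** *If the forms $\pi'\mathrm d\pi$ and $(g+B'\pi)'\mathrm d\pi$ vanish on a $C^1$ submanifold $S_0$ of $\mathcal C$, then $\dim S_0\le m-1$.*

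**Proof.** Restrict to a small open piece of $S_0$ on which $\gamma\mapsto\pi$ has its maximal rank $r$. By the constant rank theorem, its image is an $r$-dimensional manifold $\Pi$ and its fibers have dimension $\dim S_0-r$.

By hypothesis, $\pi$ and $g+B'\pi$ are orthogonal to the tangent space of $\Pi$ at $\pi$. Together with $\pi'g=0$, this places $r+1$ independent linear restrictions on $g$ for each fixed $\pi$. Hence $\dim S_0-r\le m-r-1$. ∎

**Proof of Theorem 3.** (a) The oracle $h=\pi$ satisfies (A.7), so $m$ numbers suffice.

For the lower bound, note that $v=(\delta-2\theta\pi+B'\pi)/|\pi|^2$, and that $\delta\mapsto\delta-2\theta\pi$ is a reflection for each $\pi$. Hence $z=(\pi,v)$ is a smooth coordinate system on $\mathcal C\times\mathbb R$. Take a ball $U$ in these coordinates inside $S\times\mathcal I$, and put $H(z)=h(\gamma(z))$. This map is Lipschitz, and (A.7) implies (A.5) with $u=\pi$. Lemma 5, with $m$ in place of $q$, gives $k\ge m$.

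(b) Apply Lemma 2 on $\mathbb R^{2m}$ with $a_n=\log(en)$, to a field equal to $(0',(g+B'\pi)')$ on $S$. Put
$$
h(\gamma)=\big(|\pi|^2,\ j(\gamma),\ f(\gamma,j(\gamma))\big).
$$
This map has modulus of continuity $O(t\log(1/t))$, so it is Hölder of every order below one. If $h(\gamma)=h(\tilde\gamma)$, then $\pi'(\tilde\pi-\pi)=-|\tilde\pi-\pi|^2/2$ and
$$
0=f(\tilde\gamma,j(\gamma))-f(\gamma,j(\gamma))=(g+B'\pi)'(\tilde\pi-\pi)+o(|\tilde\gamma-\gamma|).
$$
Thus (A.7) holds, and three numbers suffice.

Now suppose that a continuous $h$ with $k\le2$ satisfies (A.7). By adding constant components we may assume that $k=2$. Choose an interior point of $S$ at which $\pi$ and $g+B'\pi$ are linearly independent. This is possible because, for given $\pi$, independence fails for only one $g$ orthogonal to $\pi$.

The two forms in Lemma 7 are independent at this point. Take smooth coordinates $(y,w)\in\mathbb R^{2m-3}\times\mathbb R^2$ centered there, in which their common kernel is $\{\mathrm dw=J(y,w)\,\mathrm dy\}$, with $J$ smooth and $J(0,0)=0$. For pairs with equal values of $h$, (A.7) becomes
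$$
\tilde w-w=J(y,w)(\tilde y-y)+o(|\tilde y-y|+|\tilde w-w|).\tag{A.9}
$$
Near the origin this implies $|\tilde w-w|\le|\tilde y-y|$. In particular, $h(y,\cdot)$ is injective on a small closed disc.

An injective continuous map of a disc into $\mathbb R^2$ has degree $\pm1$ at the image of the center. By homotopy invariance of the degree, $h(y,w)=h(0,0)$ has a solution $w(y)$ for every small $y$. This solution is unique and Lipschitz. By (A.9) it is differentiable with derivative $J(y,w(y))$, so it is $C^1$.

Both forms vanish on its graph, which has dimension $2m-3$. Lemma 7 gives $2m-3\le m-1$, contradicting $m\ge3$. ∎

**Proof of Corollary 2.** Apply Lemma 6 with $h$ constant. By (A.7), both forms in Lemma 7 vanish on an open subset of $S_0$. Hence $\dim S_0\le m-1$, while $\dim\mathcal C=2m-1$. ∎

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 384–392.

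Alberti, G. (1991). A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100(1), 110–118.

Alberti, G., Massaccesi, A., and Stepanov, E. (2019). On the geometric structure of currents tangent to smooth distributions. arXiv:1907.07456.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Browder, F. E. (1960). On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4, 183–191.

Chern, A., Knöppel, F., Pinkall, U., and Schröder, P. (2017). Inside fluids: Clebsch maps for visualization and processing. *ACM Transactions on Graphics*, 36(4).

Denny, J. L. (1964). A continuous real-valued function on $E^n$ almost everywhere 1–1. *Fundamenta Mathematicae*, 55, 95–99.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

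Hall, A. R., and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics*, 114(2), 361–394.

Hipp, C. (1974). Sufficient statistics and exponential families. *Annals of Statistics*, 2(6), 1283–1292.

Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 13–22.

Hu, W., Wang, R., Li, W., and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Hurwicz, L., and Richter, M. K. (1979). Ville axioms and consumer theory. *Econometrica*, 47(3), 603–619.

Imbens, G. W., and Lancaster, T. (1994). Combining micro and macro data in microeconometric models. *Review of Economic Studies*, 61(4), 655–680.

Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

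Mount, K., and Reiter, S. (1974). The informational size of message spaces. *Journal of Economic Theory*, 8(2), 161–192.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60(3), 383–396.
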